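\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amsthm,amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\newcommand{\ar}{\alpha^*_{\mathrm{rand}}}
\newcommand{\eps}{\varepsilon}

\title{Asymptotically Tight Bounds for Ray Searching\\ with Probabilistic Detection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies a robot that searches for a target on $m\ge2$ concurrent rays, and that
detects the target only with probability $p$ each time it passes over it. For general $m$, the
optimal competitive ratio was known to lie between $m/(2p)$ and $1+8m/p^2$. We show that it equals
\[
\frac{4m}{p}-2m+\Big(\frac m3-\frac12+\frac1{3m}\Big)p+O(mp^{3/2}),
\]
uniformly in $m$ and $p$. For randomized strategies we determine the optimal ratio exactly,
provided that $m/p$ exceeds an absolute constant. The lower bounds apply to all trajectories that
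make finitely many turns in finite time, whether or not they are cyclic or monotone.
\end{abstract}

\section{Introduction}

In this paper we study the cost of an unreliable sensor in the search of an unbounded environment.
In the \emph{ray search} problem, a unit-speed searcher starts at the common endpoint $O$ of $m$
half-lines, one of which contains a target. A strategy is measured by its \emph{competitive ratio},
which is the largest possible quotient of the search time and the distance of the target from $O$.
With \emph{probabilistic detection}, each visit to the target reveals it independently with a known
probability $p$, and the search time is taken in expectation. No point can then be ruled out, and it
may be useful to turn back and re-examine a stretch of a ray without returning to $O$. This freedom
is the main obstacle to proving sharp lower bounds.

The case $p=1$ is well understood. Search on the line ($m=2$) was posed in~\cite{bellman,beck} and
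solved in~\cite{becknewman}. The deterministic optimum for $m$ rays is given
in~\cite{gal74,bcr}. Randomly shifted exponential strategies were analyzed in~\cite{gal80,krt},
and were proved optimal for every $m$ in~\cite{kmsy}.

Less is known for $p<1$, a setting proposed by Gal~\cite{gal80}. On the line, Alpern and
Gal~\cite[Section 8.6.2]{ag} give an exponential strategy of ratio $8/p+p/(2-p)$. Coleman and
Morales-Ponce~\cite{cm} revisit this bound, and list a matching lower bound as open. On the
half-line, Bonato et al.~\cite{bgmp} find the best monotone strategy and show that short
back-and-forth moves improve upon it. For general $m$, the best bounds we are aware of are due to
Angelopoulos~\cite{ang}: every strategy has ratio at least $m/(2p)$, and some exponential strategy
has ratio at most $1+8m/p^2$. That work asks whether $\Theta(m/p)$ can be achieved, and conjectures
that cyclic strategies cannot improve on $\Theta(m/p^2)$.

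\smallskip\noindent
{\bf Contribution of this paper} \ We close the gap between the two bounds of~\cite{ang}, up to an
additive term $O(mp^{3/2})$. In all results $m\ge2$ and $0<p<1$.

\smallskip\noindent
{\em Explicit bounds:} \ Every strategy, even a randomized one, has ratio at least $4m/p-2m-mp$, and
an exponential strategy has ratio at most $4m/p+(2m+1)p$ (Section~\ref{sec:basic}). This answers the
question of~\cite{ang} and disproves the conjecture on cyclic strategies.

\smallskip\noindent
{\em Optimal randomized strategies:} \ There is an absolute constant $c_0$ such that, whenever
$m/p\ge c_0$, a randomly shifted exponential strategy is exactly optimal
(Theorem~\ref{thm:rand}). This covers every $p$ if $m$ is large, and every $m$, including the line,
if $p$ is small. We do not compute $c_0$.

\smallskip\noindent
{\em Non-monotone deterministic strategies:} \ The optimal deterministic ratio is
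$4m/p-2m+(\frac m3-\frac12+\frac1{3m})p+O(mp^{3/2})$ (Theorem~\ref{thm:det}). On the line this is
$8/p-4+p/3+O(p^{3/2})$.

\smallskip
We use several known ideas. Random shifts and scale-invariant target distributions are standard for
$p=1$~\cite{becknewman,gal80,krt}, and pricing search effort by a Lagrange multiplier is
classical~\cite{stone}. Back-and-forth moves appear in~\cite{bgmp}, and in the strategy
of~\cite{ang} for search with redundancy. The main new ingredient is a potential argument which shows
that, for large $m/p$, no arrangement of such moves helps a randomized searcher. We then use the same
moves to bring a deterministic searcher close to the randomized optimum.

\section{Preliminaries}

\noindent{\em Strategies.} A strategy is a unit-speed path on the rays $0,\dots,m-1$ that starts at
$O$ and makes finitely many turns in every bounded time interval. A randomized strategy is a
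distribution over strategies. We write
\[
q=1-p,\qquad \lambda=\ln(1/q),\qquad \theta=\frac{1-q}{1+q}.
\]
Constants hidden in $O(\cdot)$ and $\Theta(\cdot)$ are absolute unless we say otherwise.

When the ray is clear, we identify a point with its distance $x$ from $O$. Let
$t_0(x),t_1(x),\dots$ be the times of the successive visits to $x$ (infinite for a visit that never
occurs), and let $N_t(x)$ be the number of visits by time $t$. The expected time to detect a target
at $x$ is
\[
E(x)=\sum_{j\ge0}pq^jt_j(x)=\int_0^\infty q^{N_t(x)}\,dt .
\]
The competitive ratio is the supremum of $E(x)/x$ over all rays and all $x\ge1$. For a randomized
strategy, $E(x)$ is first averaged over the random choices. We denote the infima of the ratio over
deterministic and randomized strategies by $\alpha^*(m,p)$ and $\ar(m,p)$.

Turning points can be ignored in upper bounds. Indeed, at such a point $N_t(x)$ is, for almost all
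$t$, the mean of its two one-sided limits in $x$. By convexity and Fatou's lemma, a bound on $E(x)/x$
that holds on both sides also holds at the point.

\smallskip\noindent{\em Self-similar strategies.} An \emph{excursion} is the part of a path between two
consecutive visits to $O$. Given a \emph{base} $b>1$, we always write $B=b^m$ and $h=\ln B$. Fix an
excursion of depth $1$ and length $2L$, called the \emph{pattern}. The corresponding self-similar
strategy performs, for each $i\in\mathbb Z$, the pattern scaled by $b^i$ on ray $i\bmod m$, starting
at time $2Lb^i/(b-1)$. Omitting the excursions of depth less than $1$ gives the path a first move and
delays no visit to a target, so we may analyze the doubly infinite version.

The \emph{exponential} strategy is the one whose pattern goes straight out and back. Let $y$ be the
depth of the first excursion that passes over $x$, so that $1<y/x<B$. Then
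$t_{2k}(x)=2yB^k/(b-1)+x$ and $t_{2k+1}(x)=2byB^k/(b-1)-x$. If $q^2B<1$, summation gives
\begin{equation}\label{eq:exp}
\frac{E(x)}x=\theta+\frac{2p(1+qb)}{(b-1)(1-q^2B)}\cdot\frac yx .
\end{equation}

\section{Search with probabilistic detection}\label{sec:basic}

We first reduce lower bounds to an inequality about a single excursion. A \emph{labelled excursion}
is an excursion $x(t)$, performed during an interval $[t',t'']$ with $t'>0$, in which the successive
passages over each point carry labels $j_0,j_0+1,\dots$. Here $j_0\in\{0,2,4,\dots\}\cup\{\infty\}$
is a piecewise constant function of the point, and equals $\infty$ near $O$. Thus finite labels are
even on outward passages and odd on inward passages. We write $j=j(t)$ for the current label.

\begin{lemma}\label{lem:sum}
Let $\eps,C>0$, let $\pi_0,\pi_1,\dots$ be reals that tend to zero geometrically, and set
$q^\infty=\pi_\infty=0$. Suppose that every labelled excursion satisfies
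\begin{equation}\label{eq:exc}
\int_{t'}^{t''}\Big(\xi+\frac Ct\Big)dt\ge0,\qquad\text{where}\quad
\xi=\frac{\eps q^jt}{x^2}-\frac{\pi_j}x .
\end{equation}
Then $\ar(m,p)\ge\frac p\eps\big(\sum_j\pi_j-C/m\big)$.
\end{lemma}

\begin{proof}
Fix a deterministic strategy, delay it by one time unit, and let $D>1$. Follow it until time $D$ and
then return directly to $O$, arriving by time $2D$. Label each passage over a point of $[1,D]$ with
the number of earlier passages over that point, and all other passages with $\infty$. Summing
\eqref{eq:exc} over the excursions gives $\int\xi\,dt\ge-C\ln(2D)$.

A passage made during the final return is no later than the passage with the same label in the
delayed strategy. A passage that has not been made at all has $t_j(x)\ge D$. On each ray, the passages
of the latter kind contribute at least
\[
-\sum_j\int_0^D\Big(\frac{\pi_j}x-\frac{\eps q^jD}{x^2}\Big)^+dx\ \ge\
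-\sum_{j:\,\pi_j>\eps q^j}\pi_j\ln\frac{\pi_j}{\eps q^j}\ >-\infty
\]
to $\int_1^D\sum_j(\eps q^jt_j(x)/x^2-\pi_j/x)\,dx$. Since $dt=|dx|$, we obtain for the original strategy
\[
\frac\eps p\sum_{\text{rays}}\int_1^D\frac{E(x)}{x^2}\,dx\ \ge\ \Big(m\sum_j\pi_j-C\Big)\ln D-c,
\]
where $c$ depends neither on $D$ nor on the strategy. By averaging, this also holds for randomized
strategies. For a strategy of ratio $\alpha$, the left side is at most $\frac\eps p\,m\alpha\ln D$.
Letting $D\to\infty$ proves the lemma.
\end{proof}

\begin{lemma}\label{lem:lower}
We have $\ar(m,p)\ge m(1+\sqrt q)^2/p\ge 4m/p-2m-mp$.
\end{lemma}

\begin{proof}
Take $\eps=p$, $C=m^2p/(1-\sqrt q)^2$ and $\pi_j=2\sqrt{Cpq^j}$. The integrand in \eqref{eq:exc} is
then a square, and Lemma~\ref{lem:sum} gives the bound $mp/(1-\sqrt q)^2=m(1+\sqrt q)^2/p$. The second
inequality follows from $2\sqrt q\ge2-p-p^2$.
\end{proof}

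\begin{theorem}\label{thm:exp}
The exponential strategy with base $m/(m-p)$ has competitive ratio at most $4m/p+(2m+1)p$.
\end{theorem}

\begin{proof}
Let $\nu=1-\frac{m+1}{2m}p\ge\frac{m-1}{2m}$. Truncating the binomial expansion after its cubic term,
\[
(1-p/m)^m-q^2\ \ge\ p\nu-\frac{(m-1)(m-2)}{6m^2}p^3\ \ge\ p\nu(1-p^2/3).
\]
In particular $q^2B<1$. By \eqref{eq:exp}, the ratio is at most
\[
\theta+\frac{4m\nu}{(1-p/m)^m-q^2}\le p+\frac{4m}{p(1-p^2/3)}\le p+\frac{4m}p+2mp.\qedhere
\]
\end{proof}

For $m=2$ this is the strategy of~\cite{ag,cm}.

\section{Randomized search with probabilistic detection}

In this section we consider the following randomized strategy. Choose $u$ uniformly in $[0,1)$, and
run the exponential strategy with all depths multiplied by $B^u$. In \eqref{eq:exp}, the quantity
$\ln(y/x)$ is then uniform on $(0,h)$. Hence the ratio is at most
\[
R(b)=\frac p{2-p}+\frac{2p\,(1+qb)(b^m-1)}{m(b-1)(1-q^2b^m)\ln b},\qquad 1<b^m<q^{-2}.
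\]

\begin{theorem}\label{thm:rand}
There is an absolute constant $c_0$ such that $\ar(m,p)=\min_bR(b)$ for all $m\ge2$ and $0<p<1$ with
$m/p\ge c_0$.
\end{theorem}

\begin{proof}
Only the lower bound remains. The function $R$ tends to infinity at both ends of its domain, so it has
a minimizer $b$. Define
\begin{gather*}
\eps=\frac{b-1}2,\qquad r=q^2B,\qquad A=\frac{B-1}{1-r},\qquad K=A+1=\frac{(1-q^2)B}{1-r},\\
C=\frac{A(1+q)b}{b-1},\qquad \sigma=\frac{(1+q)\,b\ln b}{(1+qb)(b-1)},\qquad M_0=\frac{A(1+qb)}2 .
\end{gather*}
Note that $K=B+rA$ and $C\ln b=A\sigma(1+qb)$. Setting the logarithmic derivative of $R-\theta$ to
zero gives
\begin{equation}\label{eq:foc}
Kh=(B-1)(1+\sigma).
\end{equation}
We apply Lemma~\ref{lem:sum} with these values of $\eps$ and $C$, and with
\[
\pi_{2k}=Kr^k+\eps q^{2k},\qquad \pi_{2k+1}=qbKr^k-\eps q^{2k+1}.
\]
By \eqref{eq:foc}, the resulting bound is
\[
\theta+\frac p\eps(1+qb)\Big(\frac K{1-r}-\frac{A\sigma}h\Big)=\theta+\frac{p(1+qb)A}{\eps h}=R(b).
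\]
It therefore suffices to prove \eqref{eq:exc} for large $m/p$. If this failed along a sequence with
$m/p\to\infty$, some subsequence would fall into one of the following cases.

\smallskip\noindent{\em Case I:} $p\to0$, with $m\ge2$ arbitrary.

\noindent{\em Case II:} $m\to\infty$, and $q$ tends to a limit in $[0,1)$.

\smallskip\noindent
We show that in both cases \eqref{eq:exc} eventually holds, passing to a further subsequence in
Case~II. The lemmas below are to be read in this sense.

\begin{lemma}\label{lem:par}
We have $K\ge2b$. In Case I, the quantity $\delta=\lambda-h$ satisfies
\[
\delta=O(\lambda^3),\qquad \delta\ge\lambda^3/24-O(\lambda^4),\qquad\text{and}\qquad
\sigma\le1+\lambda^2/12+O(\lambda^3).
\]
In Case II, $b\to1$ and $\sigma\to1$, and $A,B$ converge to limits with $1<A<B$ and $qB<1$.
\end{lemma}

\begin{proof}
We have $1/\sigma=\int_0^1\frac{b^{-u}+qb^u}{1+q}\,du$. The integrand is at most $1$, because
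$1\le b^u\le1/q$. Thus $\sigma\ge1$, and \eqref{eq:foc} gives $K\ge2(B-1)/h\ge2\sqrt B\ge2b$.

In Case I, put $\ell=\ln b\le\lambda$. The same integral gives
$\sigma=1+\lambda\ell/4-\ell^2/6+O(\lambda^4)$. Equation \eqref{eq:foc} can be written as
$\frac h2\big(\coth\frac h2+\coth\frac{2\lambda-h}2\big)=1+\sigma$, which expands to
\[
\frac{2\delta}{\lambda+\delta}=\frac{h\lambda}6-(\sigma-1)+O(\lambda^4).
\]
Hence $\delta=O(\lambda^3)$ and $\ell=\lambda/m+O(\lambda^3)$. The two inequalities follow from
$\frac1{4m}-\frac1{6m^2}\le\frac1{12}$.

In Case II, note that $\sigma\le b\ln b/(b-1)\le1+h/m$. As $K\ge B$, \eqref{eq:foc} gives
$h\le1+\sigma$, and so $h\le4$. Thus $b,\sigma\to1$, and we may assume that $h$ converges. Its limit is
positive, since otherwise $A\to0$, whereas $K\ge2$. In the limit $A=2(B-1)/h-1\in(1,B)$, and
$q^2B=1-(B-1)/A<1/B$.
\end{proof}

\noindent{\em Optimizing over labels.} Let
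\[
\phi(z)=\max_{k\ge0}\big(Kr^k-q^{2k}/z\big)\ge0,\qquad \Phi(z)=\int_0^z\phi(u)\,\frac{du}u .
\]
Term $k$ is at least term $k+1$ exactly when $z\ge B^{-k-1}$. Hence $\phi(z)=K-1/z$ for $z\ge1/B$,
while $\phi(z/B)=r\phi(z)$ and $\Phi(z/B)=r\Phi(z)$ for $z\le1$. In particular
$(1-r)\Phi(1)=Kh-(B-1)$, so $\Phi(1)=A\sigma$ by \eqref{eq:foc}.

\begin{lemma}\label{lem:Phi}
We have $\Phi(z)\le A\sigma z$ for $0<z\le B^{-1/2}$.
\end{lemma}

\begin{proof}
Dividing $z\le1$ by $B$ multiplies $\Phi(z)/z$ by $(qB)^2$. So it suffices to prove the claim on
$[1/B,B^{-1/2}]$, together with the bound $(qB)^2\Phi(z)\le A\sigma z$ on $[1/B,1]$. On the latter
interval,
\[
f(z):=A\sigma z-\Phi(z)=\int_z^1\big[(1/u-1)(A-1/u)-A(\sigma-1)\big]\,du .
\]
In Case I we have $A=1+\lambda+O(\lambda^2)$, so for $0\le v\le h/\lambda$,
\[
f(e^{-\lambda v})\ge\lambda^3v\big(v/2-v^2/3-1/12-O(\lambda)\big).
\]
This is positive on $[1/B,B^{-1/2}]$, because $v/2-v^2/3\ge1/6$ on $[1/2,1]$. On the rest of the
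interval it is at least $-\lambda^3/24-O(\lambda^4)$. This suffices, since
$(qB)^2=e^{-2\delta}\le1-\lambda^3/12+O(\lambda^4)$.

In Case II, the limit of $f$ first increases and then decreases. It vanishes at $1$, and equals
$A(1/B-r)>0$ at $1/B$. It is therefore positive on $[1/B,1)$. Both claims follow from uniform
convergence and from $\lim qB<1$.
\end{proof}

\noindent{\em The potentials.} Let $\kappa=\eps/(1+\eps)$. For $0\le x<t$, put $T=\kappa t$, $X=x/T$, and
\begin{gather*}
z^+=\frac x{\eps(t-x)}=\frac X{1+\eps(1-X)},\qquad z^-=\frac{bx}{\eps(t+x)}=\frac{bX}{b-\eps(1-X)},\\
U^+(t,x)=C\ln\frac t{t-x}-\Phi(z^+),\qquad U^-(t,x)=C\ln\frac{t+x}t-qb\,\Phi(z^-).
\end{gather*}
The scale $T$ is chosen so that the exponential strategy turns back exactly when $X=1$. On a passage
with label $2k$ we have $\xi=(q^{2k}/z^+-Kr^k)/x$. On a passage with label $2k+1$ we have
$\xi=qb(q^{2k}/z^--Kr^k)/x$. Thus, whatever the label,
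\begin{equation}\label{eq:pot}
\xi+\frac Ct\ \ge\
\begin{cases}
(\partial_t+\partial_x)U^+&\text{on outward passages},\\
-(\partial_t-\partial_x)U^-&\text{on inward passages}.
\end{cases}
\end{equation}
Define $M^\pm=T(C/t\mp\partial_tU^\pm)$. Like $U^\pm$, these are functions of $X$ alone:
\[
M^+(X)=\frac{\eps\,(C-\phi(z^+))}{1+\eps(1-X)},\qquad
M^-(X)=\frac{\eps\,(C+qb\,\phi(z^-))}{b-\eps(1-X)},\qquad M^\pm(1)=M_0 .
\]

\begin{lemma}\label{lem:peak}
We have $U^++U^-\ge0$ for $X\le1$, with equality at $X=1$. For $X\ge1$ we have $M^+\ge M^-$.
\end{lemma}

\begin{proof}
Let $\beta=(t+x)/(t-x)$. Then $z^+=(\beta-1)/(b-1)$, $z^-=bz^+/\beta$, and
$U^++U^-=C\ln\beta-\Phi(z^+)-qb\,\Phi(z^-)$. This vanishes at $X=1$, where $\beta=b$.

Suppose first that $z^+\le1/B$. Then $z^-\le b/B\le B^{-1/2}$, and Lemma~\ref{lem:Phi} gives
\[
\Phi(z^+)+qb\,\Phi(z^-)\le\frac{A\sigma\ln\beta}{b-1}\int_0^1\big(\beta^u+qb^2\beta^{-u}\big)\,du .
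\]
Since $qb^2\le qB<1$, the integral increases with $\beta\ge1$. Replacing it by its value at $\beta=b$
turns the right side into $C\ln\beta$, as required.

If $z^+\ge1/B$, then also $z^-\ge1/B$, and
\[
\frac{M^+-M^-}T=\frac{C-K}{t-x}+\frac{(1+q)\eps}x-\frac{C+qbK}{t+x}.
\]
This has the sign of a quadratic $(1+q)\eps u^2-K(1+qb)u+\text{const}$ in $u=t/x=1/(\kappa X)$. One
root is $1/\kappa$. The sum of the roots is at least $2b/\eps>2/\kappa$, so the other root is larger.
This proves $M^+\ge M^-$ for $X\ge1$. Moreover, the derivative of $U^++U^-$ with respect to $X$ has the
sign of $M^+-M^-$. So between $z^+=1/B$ and $X=1$ it can change sign only from positive to negative.
As $U^++U^-$ is nonnegative at both ends of this range, it is nonnegative throughout.
\end{proof}

For $X\ge1$ we now \emph{redefine} $U^-=-U^+$, and accordingly $M^-=M^+$. The function $U^-$ remains
continuous, and $U^++U^-\ge0$ everywhere. Inequality \eqref{eq:pot} remains valid, because
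$-(\partial_t-\partial_x)U^-=(1+t/x)(C/t-M^-/T)$ and we have not decreased $M^-$. For later use,
\begin{equation}\label{eq:far}
M^\pm(X)=\frac{M_0-\eps}{1+\eps(1-X)}+\frac\eps X\qquad(X\ge1).
\end{equation}

\noindent{\em Reduction to dips.} Fix a labelled excursion, and a time $t^*$ at which it is farthest
from $O$. Let $H(t)$ be the maximum of $x$ over $[t',t]$ if $t\le t^*$, and over $[t,t'']$ if
$t\ge t^*$. A \emph{dip} is a maximal time interval in which $x<H$. During a dip $H$ is constant, and
$x=H$ at both ends. Outside the dips, the searcher moves outward before $t^*$ and inward after $t^*$.
Differentiate $U^+(t,H(t))$ before $t^*$ and $-U^-(t,H(t))$ after $t^*$, and apply \eqref{eq:pot}
outside the dips. With $d\tau=dt/T$, this gives
\[
\int_{t'}^{t''}\Big(\xi+\frac Ct\Big)dt\ \ge\ (U^++U^-)(t^*,x(t^*))
+\sum_{\text{dips}}\int\big(T\xi+M^\pm(H/T)\big)\,d\tau ,
\]
where the superscript is $+$ before $t^*$ and $-$ after it. We call each integral in the sum the
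\emph{cost} of its dip. The next lemma therefore implies \eqref{eq:exc}.

\begin{lemma}\label{lem:dip}
Every dip has nonnegative cost.
\end{lemma}

\begin{proof}
We use two observations. First, since $dt=|dx|$, we may redistribute the amounts $\pi_j$ among the
passages of the dip over one point. These passages form pairs with labels $2n-1,2n$, where $n\ge1$.
We divide
\[
\Omega_n=\pi_{2n-1}+\pi_{2n}=K(qb+r)r^{n-1}-\eps pq^{2n-1}
\]
between the two in the ratio $1:q$. Writing $\dot x=\pm1$ for the velocity, this replaces $T\xi$ by
\begin{equation}\label{eq:split}
\frac{1-\theta\dot x}2\,(aw^2-c_nw),\qquad\text{where}\quad
w=\frac{q^n}X,\quad a=\frac{(1+\eps)(1+q)}q,\quad c_n=\frac{\Omega_n}{q^n}.
\end{equation}
Infinite labels correspond to $w=0$.

Second, let $F$ be continuous, and let $Z(t)$ be a piecewise linear path that equals $H$ at both ends
of the dip. Differentiating $\int_{Z/T}^{H/T}F$ with respect to time shows that, over the dip,
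\begin{equation}\label{eq:gauge}
\int\dot Z\,F(Z/T)\,d\tau=-\kappa\int\Big[\frac HTF\Big(\frac HT\Big)-\frac ZTF\Big(\frac ZT\Big)\Big]d\tau .
\end{equation}

\smallskip\noindent{\em Case II.} We start with the easier case. Since $c_n\le K(b+qB)$, we have
$c_nw-aw^2\le K^2(b+qB)^2/(4a)$. In the limit, put $u=qA\in[q,1)$. Then $K=B(1+qu)$ and
$qB=(u+q)/(1+qu)$, and the quotient of the last bound by $2M_0$ is $qB^2(1+u)^2/(4A)$. This is zero if
$q=0$. Otherwise it equals $(qB)^2(1+u)^2/(4u)$, which is less than $1$ because
\[
qB\le\frac{2u}{1+u^2}<\frac{2\sqrt u}{1+u}.
\]
Also, $c_nw=\Omega_n/X$, and the $\Omega_n$ are bounded. Hence there are constants $c,\Omega>0$,
depending only on the sequence, such that eventually
\[
c_nw-aw^2\le F(X):=\min\{2(1-c)M_0,\ \Omega/X\}.
\]
By \eqref{eq:gauge} with $Z=x$, we have $\int\dot xF(X)\,d\tau\ge-\kappa\Omega\int d\tau$. Since
$\eps\to0$, we also have $M^\pm\ge M_0-o(1)$ uniformly; here we use $0\le\phi\le A$ for $X\le1$, and
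\eqref{eq:far} for $X\ge1$. So the cost is at least $\int(cM_0-o(1))\,d\tau\ge0$.

\smallskip\noindent{\em Case I.} Here the integrand can be negative, and we proceed in four steps.

\smallskip\noindent{\em Step 1: Expansions.} By Lemma~\ref{lem:par}, the following hold up to errors
$O(\lambda^2)$:
\[
\eps,\kappa\approx\frac\lambda{2m},\qquad \theta\approx\frac\lambda2,\qquad A,B\approx1+\lambda,\qquad
a,\,2M_0\approx2+\Big(1+\frac1m\Big)\lambda .
\]
The identity $K=B+rA$ gives $K(qb+r)/r=a+2M_0+\eps p/q$. Thus $c_n=a+2M_0-\gamma_n$, where
\[
\gamma_n=(a+2M_0)(1-e^{-n\delta})-\frac{\eps p}q\,(e^{-n\delta}-q^n).
\]
Let $y_n=1-q^n$. The binomial series of $1-e^{-n\delta}=1-(1-y_n)^{\delta/\lambda}$ has positive terms.
Keeping the first two, and using $e^{-n\delta}-q^n\le y_n$, we get
\begin{equation}\label{eq:gamma}
\gamma_n\ \ge\ \lambda^2\Big[\Big(\frac16-\frac1{2m}\Big)y_n+\frac{y_n^2}{12}\Big]-O(\lambda^3y_n)\ \ge\
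-\frac{\lambda^2}{48}-O(\lambda^3).
\end{equation}

Next we estimate $M^\pm(X)$ for $X\le1$. Let $y=1-X$, and let $\psi(X)$ be the distance from
$\lambda^{-1}\ln X$ to the nearest integer. On $[1/B,1]$ we have $\phi(z)/z=A+(1/z-1)(A-1/z)$, and
dividing $z$ by $B$ multiplies $\phi(z)/z$ by $e^{-2\delta}$. So for all $z\le1$,
\[
\phi(z)/z=A+O(\lambda^2)\big(\operatorname{dist}(h^{-1}\ln z,\mathbb Z)+\ln(1/z)\big).
\]
Since $\ln z^\pm=\ln X+O(\lambda y)$, $h^{-1}=\lambda^{-1}+O(\lambda)$ and $X\ln(1/X)\le y$, it follows
that $\phi(z^\pm)=Az^\pm+O(\lambda^2)(y+X\psi(X))$. If $\phi(z)$ is replaced by $Az$, then $M^+-M_0$ and
$M^--M_0$ become
\[
\frac{\eps y}{1+\eps y}\Big(\frac{A(1+\eps)}{1+\eps y}-M_0\Big)\qquad\text{and}\qquad
\frac{\eps y}{b-\eps y}\Big(M_0-\frac{qbA(1+\eps)}{b-\eps y}\Big).
\]
Both equal $\frac{\lambda^2}{4m}y(1-y/m)+O(\lambda^3y)$. Therefore
\begin{equation}\label{eq:M}
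M^\pm(X)-M_0\ge\frac{\lambda^2}{8m}(1-X)-O(\lambda^3)\big(1-X+X\psi(X)\big)\qquad(X\le1).
\end{equation}
For $X\ge1$ we have $M^\pm\ge M_0$. Indeed, \eqref{eq:far} is convex, and its derivative at $1$ is
$\eps(M_0-\eps-1)=\eps(\lambda/2+O(\lambda^2))>0$.

\smallskip\noindent{\em Step 2: Outer and inner passages.} Let $t_\circ$ be a time at which the dip is
closest to $O$. For $t\le t_\circ$, let $Z(t)$ be the minimum of $x$ from the start of the dip until
$t$. For $t\ge t_\circ$, let it be the minimum from $t$ until the end of the dip. Call a time
\emph{outer} if $x=Z$, and \emph{inner} otherwise. Outer times correspond to the first and last passage
of the dip over each point. At inner times $\dot Z=0$.

The inner passages over a point form pairs with labels $2n,2n+1$. After the first redistribution, such
a pair holds the amount $q^{n+1}(c_n+c_{n+1})/(1+q)$. We divide it again, now in the ratio $1:\sqrt q$.
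By \eqref{eq:gamma}, all $c_n$ are at most some $\bar c=a+2M_0+\lambda^2/48+O(\lambda^3)$. With
$u=q^{j/2}/X$, the value \eqref{eq:split} at an inner time is thus replaced by at least
\begin{equation}\label{eq:inner}
(1+\eps)u^2-\frac{2q\bar c\,u}{(1+q)(1+\sqrt q)}\ \ge\
-\frac{\bar c^{\,2}}{8a\cosh\frac\lambda2\cosh^2\frac\lambda4}\ =\ -M_0+\frac{17}{96}\lambda^2+O(\lambda^3).
\end{equation}
Here we used $\bar c^{\,2}=8aM_0(1+\lambda^2/96+O(\lambda^3))$.

Put $Y=\min\{H/T,1\}$, $\bar Z=\min\{Z/T,1\}$ and $\Delta=Y-\bar Z\in[0,1]$. Define
\begin{align*}
P&=2M_0+aw^2-c_nw=a(w-1)^2+(a-2M_0)(w-1)+\gamma_nw,\\
\Gamma&=M^\pm(H/T)-M_0-\theta\kappa M_0\Delta .
\end{align*}
By Step 1,
\begin{equation}\label{eq:Gamma}
\Gamma\ \ge\ \lambda^2\Big(\frac{1-Y}{8m}-\frac\Delta{4m}\Big)-O(\lambda^3)\big(1-Y+Y\psi(Y)\big)\ \ge\
-\frac{\lambda^2}8-O(\lambda^3).
\end{equation}
At outer times, \eqref{eq:split} equals $\frac{1-\theta\dot x}2P-M_0+\theta M_0\dot Z$. We apply
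\eqref{eq:gauge}, with $F(X)=1/\max\{1,X\}$, to the last term. This shows that the cost of the dip is at
least $\int\rho\,d\tau$, where
\[
\rho=\Gamma+\frac{1-\theta\dot x}2P-\theta M_0(1-1/X)^+\ \ \text{at outer times},\qquad
\rho=\frac{\lambda^2}{20}\ \ \text{at inner times}.
\]
The second value comes from \eqref{eq:inner} and \eqref{eq:Gamma}, since $\frac{17}{96}-\frac18>\frac1{20}$.

\smallskip\noindent{\em Step 3: Bounds at outer times.} Let $v=|\ln w|/\lambda$. Suppose first that
$v\ge1$, which is always the case if $X\ge1$. Then $|w-1|\ge p$ and $(w-1)^2\ge\lambda^2w$, so
$P\ge(2-\frac1{48}-O(\lambda))(w-1)^2$. If $X\ge1$, then $1-w\ge p+q(1-1/X)$, so
$(w-1)^2\ge4pq(1-1/X)$. Hence $\theta M_0(1-1/X)^+\le(\frac18+O(\lambda))(w-1)^2$. Together with
\eqref{eq:Gamma}, these bounds give $\rho\ge\lambda^2/2$.

Now suppose that $v<1$, and let $y=1-X>0$. Then $|y_n-y|\le\lambda v$, $\psi(X)\le v$ and
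$1-Y=y-\Delta$. The function $X\psi(X)$ is bounded and $O(1/\lambda)$-Lipschitz on $(0,1]$, so
$\lambda Y\psi(Y)\le\lambda v+O(\min\{\lambda,\Delta\})$. From \eqref{eq:gamma} and \eqref{eq:Gamma} we
obtain
\[
\frac{2\rho}{\lambda^2}\ \ge\ 2v^2+\Big(\frac16-\frac1{4m}\Big)y+\frac{y^2}{12}-\frac{3\Delta}{4m}
-O(\lambda)(v+y)-O(\min\{\lambda,\Delta\}).
\]
Since $m\ge2$, we have $\frac16-\frac1{4m}\ge\frac1{24}$ and $\frac3{4m}\le\frac38$. Since $n\ge1$,
either $v\ge1/2$ or $y\ge\lambda/3$. This gives the first inequality below, and $y\ge\Delta$ gives the
second:
\begin{align}
2\rho/\lambda^2&\ge\lambda/100-O(\Delta),\label{eq:short}\\
2\rho/\lambda^2&\ge2\psi(X)^2-\Delta/3+\Delta^2/12-O(\lambda).\label{eq:long}
\end{align}
Call a time \emph{active} if it is outer and $X<1$. We have shown that \eqref{eq:short} and
\eqref{eq:long} hold at all active times, including those with $v\ge1$. At all other times
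$\rho\ge\lambda^2/20$.

\smallskip\noindent{\em Step 4: Integration.} Let $W=\int d\tau$ over the dip. At active times
$\Delta\le(H-x)/T\le W$, because the searcher has unit speed and $T$ increases. By \eqref{eq:short},
there is thus an absolute constant $\eta\in(0,1)$ such that the cost is nonnegative if
$W\le\eta\lambda$. Assume from now on that $W>\eta\lambda$.

Let $\Lambda$ be the $\tau$-measure of the non-active times. Let $I=[\bar Z(t_\circ),Y(t_\circ)]$, and
let $s\le1$ be its length. At active times, $d\bar Z/d\tau$ is $-1+O(\lambda)$ before $t_\circ$ and
$1+O(\lambda)$ after it. At other times it is $O(\lambda)$. Moreover $dY/d\tau=O(\lambda)$, and
$\bar Z=Y$ at both ends of the dip. Consequently, every continuous function $G=O(1)$ on $(0,1]$ satisfies
\[
\int_{\text{active}}G(X)\,d\tau=2\int_IG+O(\lambda W).
\]
Taking $G=1$ gives $W=2s+\Lambda+O(\lambda W)$. In \eqref{eq:long} we may replace $\Delta$ by
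$Y(t_\circ)-X$ at a total error of $O(\lambda W)$, since the change is $O(\min\{1,\lambda W\})$ and the
active times have measure at most $2+O(\lambda W)$. Hence
\begin{equation}\label{eq:final}
\lambda^{-2}\int\rho\,d\tau\ \ge\ S+\frac\Lambda{20}-O(\lambda W),\qquad\text{where}\quad
S=\int_I2\psi^2-\frac{s^2}6+\frac{s^3}{36}.
\end{equation}

If $s<\eta\lambda/4$, then $\Lambda\ge W/3$ and $S\ge-s^2\ge-\lambda W$, so \eqref{eq:final} is positive.

Otherwise, the image of $I$ under $X\mapsto\lambda^{-1}\ln X$ has length at least $\eta/4$. Cutting it
into pieces with lengths between $\eta/4$ and $\eta/2$ shows that $\int_I2\psi^2\ge\eta's$, for an
absolute constant $\eta'>0$. So $S\ge\eta's/2$ if $s\le3\eta'$. Averaging over the periods of $\psi$ also
gives $\int_I2\psi^2=s/6+O(\lambda)$. As $6-6s+s^2\ge1$ on $[0,1]$, we get $S\ge s/36-O(\lambda)$, which is
at least $s/40$ if $s>3\eta'$. In either case $S+\Lambda/20$ is at least an absolute positive constant
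times $2s+\Lambda=W-O(\lambda W)$. So \eqref{eq:final} is again positive for small $\lambda$.
\end{proof}

This establishes \eqref{eq:exc} in both cases, and the theorem follows from Lemma~\ref{lem:sum}.
\end{proof}

\subsection{Evaluation of the optimal randomized ratio}

For the line and all sufficiently small $p$, Theorem~\ref{thm:rand} reads
\[
\ar(2,p)=\frac p{2-p}+\min_{1<b<1/q}\ \frac{p\,(b+1)}{(1-qb)\ln b}.
\]
For general $m$ we can write
\[
R(b)=\tanh\frac\lambda2+
\frac{4\sinh\frac\lambda2\,\sinh\frac h2\,\cosh\frac{\lambda-h/m}2}{h\,\sinh\frac h{2m}\,\sinh(\lambda-\frac h2)} .
\]
At the minimizer, $h=\lambda-O(\lambda^3)$ by Lemma~\ref{lem:par}, and so
$h(2\lambda-h)=\lambda^2(1-O(\lambda^4))$. Expanding, and then substituting
$1/\lambda=1/p-1/2-p/12+O(p^2)$, we find that for small $p$
\begin{align}
\ar(m,p)&=\frac{4m}\lambda+\Big(\frac{2m}3-\frac12+\frac1{3m}\Big)\lambda+O(m\lambda^3)\label{eq:rl}\\
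&=\frac{4m}p-2m+\Big(\frac m3-\frac12+\frac1{3m}\Big)p+O(mp^2).\label{eq:rp}
\end{align}
For $p$ bounded away from zero, \eqref{eq:rp} follows from Lemma~\ref{lem:lower} and
Theorem~\ref{thm:exp}. It therefore holds for all $m$ and $p$.

\section{Non-monotone deterministic search}

Under an exponential strategy, $E(x)/x$ oscillates as $x$ varies, and the random shift of the previous
section averages out this oscillation. We now remove almost all of it without randomness. A
\emph{detour} over an interval $[u,u']$ is the following insertion into a pattern: on first reaching
$u'$, the searcher goes back to $u$ and returns to $u'$. It gives each interior point of the interval two
more visits.

\begin{theorem}\label{thm:det}
For all $m\ge2$ and $0<p<1$,
\[
\alpha^*(m,p)=\frac{4m}p-2m+\Big(\frac m3-\frac12+\frac1{3m}\Big)p+O(mp^{3/2}).
\]
\end{theorem}

\begin{proof}
The lower bound is \eqref{eq:rp}. For the upper bound we may assume, by Theorem~\ref{thm:exp}, that $p$
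is small. Let $n=\lceil\lambda^{-1/2}\rceil$, and choose the base so that $h=\lambda(n+1)/n$. We build a
self-similar strategy in two stages. It suffices to consider points $x\in[1,B)$ on ray $0$, and we
number the excursions on this ray so that excursion $l$ has depth $B^l$. For now we allow detours to
accumulate at $O$; we remove this feature at the end.

\smallskip\noindent{\em First stage.} The pattern goes out to $1$ and back, with a detour over
$[q^k/B,q^{k+1}]$ for every $k\ge0$. These intervals are disjoint and have total length
$(q-1/B)/p=O(\sqrt\lambda)$, so $L=1+O(\sqrt\lambda)$. Let
\[
l_k=\Big\lceil\frac{\ln x+k\lambda}h\Big\rceil,\qquad \omega_k=l_k-\frac{\ln x+k\lambda}h\in[0,1).
\]
Then $l_{k+1}-l_k\in\{0,1\}$, and $l_k=l_{k+1}=l$ exactly when $x/B^l\in(q^k/B,q^{k+1}]$. Hence visits
$2k$ and $2k+1$ to $x$ both occur in excursion $l_k$.

Define $v_j(x)$ by
\begin{equation}\label{eq:v}
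t_j(x)=\frac{2L}{b-1}\,x\,q^{-j/2}e^{\lambda v_j(x)} .
\end{equation}
Let $J$ be a random index with $\Pr[J=j]=(1-\sqrt q)q^{j/2}$. Then
\begin{equation}\label{eq:Ev}
\frac{E(x)}x=\frac{2L}{b-1}\cdot\frac p{1-\sqrt q}\;\mathbb E\,e^{\lambda v_J(x)} .
\end{equation}
A visit made after a fraction $f$ of excursion $l$ occurs at time
\begin{equation}\label{eq:time}
\frac{2LB^l}{b-1}\big(1+(b-1)f\big).
\end{equation}
It follows that $v_j(x)=O(1)$. If excursion $l_k$ makes no detour over $x$, its two visits have
$f=q^k/2+O(\sqrt\lambda)$ and $f=1-q^k/2+O(\sqrt\lambda)$. In that case
\begin{equation}\label{eq:vj}
v_j(x)=\omega_k-\frac14+\frac1{2m}+\frac{(-1)^j}2\Big(\frac12-\frac{1-q^k}m\Big)+O(\sqrt\lambda),
\qquad k=\lfloor j/2\rfloor .
\end{equation}

We have $\omega_{k+1}\equiv\omega_k+\frac1{n+1}\pmod1$. So in a block of $n+1$ consecutive values of $k$,
only two are exceptions to \eqref{eq:vj}, and the mean of $\omega_k$ is $\frac12+O(1/n)$. The
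probabilities of the indices in a block agree up to a factor $1+O(n\lambda)$. Thus
$\mathbb E\,v_J(x)=\frac14+\frac1{2m}+O(\sqrt\lambda)$ for every $x$. By \eqref{eq:Ev}, $E(x)/x$ is
constant up to a factor $1+O(\lambda^{3/2})$.

\smallskip\noindent{\em Second stage.} Let $\alpha_0=(1-\lambda^{3/2})\inf_xE(x)/x$, so that
$E(x)-\alpha_0x=\Theta(\lambda^{3/2})E(x)$. We remove this excess with one more detour per point. Two
extra instantaneous visits to $x$ at a time $t\ge t_0(x)$ would reduce $E(x)$ by
\[
g(x,t)=(1-q^2)\int_t^\infty q^{N_u(x)}\,du .
\]
By \eqref{eq:v} we have $E(x)=\Theta(t_0(x))$, and $q^{N_u(x)}=\Theta(t_0(x)^2/u^2)$ for $u\ge t_0(x)$.
Hence $g(x,t)=\Theta(\lambda E(x)t_0(x)/t)$, and changing $t$ by a factor $1+O(\lambda)$ changes $g$ by a
factor $1+O(\lambda)$. So there is a time $t=\Theta(t_0(x)/\sqrt\lambda)$ with $g(x,t)=E(x)-\alpha_0x$.
Let $l^*$ be the next excursion on the ray. Then $B^{l^*}=\Theta(1/\sqrt\lambda)$, and at all times in
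excursion $l^*$ the same equation holds up to $O(\lambda^{5/2})E(x)$.

The interval $[1,B)$ contains finitely many turning points, since their logarithms are multiples of
$\lambda/n$. Between them, $E$ and $g$ are $1$-Lipschitz in $x$. We can therefore partition $[1,B)$ into
finitely many intervals $I$, on each of which a single $l^*$ has the above property. For each $I$, add
to the pattern a detour over $I/B^{l^*}$. Each $x\in I$ receives exactly two new visits, both in
excursion $l^*$.

The new detours have total length $O((B-1)\sqrt\lambda)=O(\lambda^{3/2})$. Taking their duration into
account changes $L$ to some $L'$, and changes every fraction $f$ by $O(\lambda^{3/2})$. By
\eqref{eq:time}, this multiplies all visit times by $(L'/L)(1+O(\lambda^{5/2}))$. So in the new strategy,
$E(x)/x$ is constant up to a factor $1+O(\lambda^{5/2})$.

\smallskip\noindent{\em The competitive ratio.} It remains to compute the mean $\bar\alpha$ of $E(x)/x$
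for the new strategy, when $\ln x$ is uniform on $[0,h)$. Define $v_j$ by \eqref{eq:v} with $L'$ in place
of $L$, and let $v=v_J(x)$, with $J$ independent of $x$. The sum $\sum_j\int_1^Bdx/t_j(x)$ is the integral
of $dt/t$ over the time spent in $[1,B)$ on ray $0$. By self-similarity it equals the integral of $dt/t$
over one excursion, which is $h/m$. By \eqref{eq:v}, this means
\[
\frac1m=\frac{b-1}{2L'(1-\sqrt q)}\;\mathbb E\,e^{-\lambda v}.
\]
We multiply this by the mean of \eqref{eq:Ev}. The second stage shifts each index by at most two, so $v$
is still bounded, and we get
\[
\bar\alpha=\frac{mp}{(1-\sqrt q)^2}\;\mathbb E\,e^{\lambda v}\;\mathbb E\,e^{-\lambda v}
=m\coth\frac\lambda4\,\big(1+\lambda^2\operatorname{Var}v+O(\lambda^4)\big).
\]
The visits from excursion $l^*$ onward have probability $O(\sqrt\lambda)$, so \eqref{eq:vj} still holds
with probability $1-O(\sqrt\lambda)$. Given $J$, the variable $\omega_k$ is uniform on $[0,1)$. The
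distribution function of $q^k$ is within $O(\lambda)$ of the uniform one. The parity of $J$ is
independent of $k$ and has bias $O(\lambda)$. Therefore
\[
\operatorname{Var}v=\frac1{12}+\frac14\int_0^1\Big(\frac12-\frac um\Big)^2du+O(\sqrt\lambda)
=\frac7{48}-\frac1{8m}+\frac1{12m^2}+O(\sqrt\lambda).
\]
Since $\coth\frac\lambda4=\frac4\lambda(1+\lambda^2/48+O(\lambda^4))$, we conclude that
\[
\sup_x\frac{E(x)}x=\bar\alpha\,\big(1+O(\lambda^{5/2})\big)
=\frac{4m}\lambda+\Big(\frac{2m}3-\frac12+\frac1{3m}\Big)\lambda+O(m\lambda^{3/2}).
\]
This agrees with \eqref{eq:rl}, and hence with \eqref{eq:rp}, up to $O(mp^{3/2})$.

Finally, delete from the pattern all detours contained in $[0,\zeta]$, which leaves finitely many turns.
Visits to $x$ in excursions of depth less than $x/\zeta$ keep their indices and are not delayed. Every
later excursion still visits $x$ at least twice, and $q^2B<1$. So the contribution of the later visits to
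$E(x)/x$ tends to zero, uniformly in $x$, as $\zeta\to0$. Taking $\zeta$ small enough completes the proof.
\end{proof}

\section{Conclusion}

In this paper we determined the first three terms, for small $p$, of the optimal competitive ratio of
ray searching with probabilistic detection. We also found the exact randomized ratio when $m/p$ is
large. In particular, randomization improves the ratio by at most an additive $O(mp^{3/2})$.

Several questions remain. Does Theorem~\ref{thm:rand} hold for all $m\ge2$ and all $p$? We expect so; at
$p=1$ the formula becomes the known optimum~\cite{krt,kmsy}. However, our proof does not cover
$m/p<c_0$, where we have only the bounds of Lemma~\ref{lem:lower} and $\min_bR(b)$. The exact
deterministic ratio for a fixed $p<1$ is also open, even on the line. It would be interesting to know
whether Lemma~\ref{lem:sum} has a counterpart that yields optimal schedules for the Monte Carlo contract
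algorithms of~\cite{ang}.

\end{document}
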